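\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Streak}{\textsf{Streak}}
\newcommand{\Tree}{\textsf{Tree}}
\newcommand{\Track}{\textsf{Track}}

\title{Non-stationary Second Price Auction with Semi-bandit Feedback:\\
The Exact Minimax Rate and Path-length Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
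\maketitle

\begin{abstract}
A seller runs $T$ second price auctions. In each one she announces a reserve price and sees only the bids that reach it, while the distribution of the bidders' values changes over time. Zhao and Chen obtained non-stationary regret $\tilde\cO(\min\{\sqrt{\cS T},\bar\cV^{1/3}T^{2/3}\})$ without knowing the number of switches $\cS$ or the total variation $\bar\cV=\Omega(1)$. We strengthen this theorem in two ways. First, we give an algorithm with regret $\cO(\min\{\sqrt{\cS T},\sqrt T+\bar\cV^{1/3}T^{2/3}\})$, with no logarithmic factor and no knowledge of $\cS$, $\bar\cV$ or $T$. This is the minimax rate up to an absolute constant. Second, we show that changes of the distribution matter only through the distance that the optimal reserve price travels. For arbitrary bids fixed in advance, a second algorithm has regret $\tilde\cO(\sqrt{(1+\cP)T})$ against every sequence of reserve prices of path length $\cP$, for all $\cP$ at once. This bound is tight up to logarithmic factors. It implies both earlier rates, and it can be $\tilde\cO(\sqrt T)$ when both of them are linear in $T$.
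\end{abstract}

\section{Introduction}\label{sec:intro}
Advertising platforms sell similar items again and again by second price auctions, and the reserve price is their main control over revenue. The reserve price also determines what they learn, because a bidder whose value is below it stays silent. After announcing the price $r$, the seller can compute what every higher price would have earned, but not what a lower price would have earned. If the market can change, she must therefore keep returning to low prices that looked bad in the past.

Zhao and Chen \cite{ZC20} formulated this problem and measured regret against the best reserve price of each round. Let $\cS$ be the number of stationary segments and let $\bar\cV$ be the sum of the total variation distances between consecutive value distributions. Their algorithm knows neither quantity and has regret $\tilde\cO(\min\{\sqrt{\cS T},\bar\cV^{1/3}T^{2/3}\})$ when $\bar\cV=\Omega(1)$. Two questions remain. The first is the true rate: their proof exceeds their lower bounds by a factor of order $\log^2T$. The second is whether $\cS$ and $\bar\cV$ measure the difficulty of the problem. Both can be of order $T$ in a market where demand fluctuates every day but the best price barely moves.

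In this paper we answer both questions (Section~\ref{sec:algorithm}).
\begin{itemize}
\item Theorem~\ref{thm:exact} gives regret $\cO(\min\{\sqrt{\cS T},\sqrt T+\bar\cV^{1/3}T^{2/3}\})$ with an absolute constant. It matches the lower bound for all values of the parameters (Section~\ref{sec:lower}).
\item Theorem~\ref{thm:path} gives regret $\tilde\cO(\sqrt{(1+\cP)T})$ against every price sequence $u_1,\dots,u_T$, where $\cP=\sum_t|u_t-u_{t-1}|$ is unknown to the seller and the bids need not be stochastic. Rounding $u$ to a piecewise constant sequence and applying an optimal switching bound would give only $\cP^{1/3}T^{2/3}$ for $\cP\ge1$, so the improvement is polynomial in $T$.
\end{itemize}
The two theorems use different algorithms, and the second has a large logarithmic factor that we have not optimized. Zhao and Chen discretize the prices and then treat the rewards as arbitrary. We instead use throughout that revenue minus reserve price is a monotone function of the reserve price. Its increments sum to a constant, so all price ranges and all scales share a single variance budget.

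Section~\ref{sec:sketch} states the main lemmas and explains the ideas. The appendix contains complete proofs.

\subsection{Related Work}
\textbf{Multi-armed bandit: }Audibert and Bubeck \cite{AB09} removed the logarithmic factor from the stationary minimax regret. As in their MOSS algorithm, our confidence levels depend on the ratio between a horizon and the current sample size. Our second algorithm uses an exploration bonus in the style of EXP3.P \cite{ACFS02}. For stationary one-sided feedback with $K$ arms, elimination from the lowest arm upward has regret $\cO(\sqrt{T\log(TK)})$ \cite{ZC19}.

\textbf{Non-stationary MAB: }Adaptation to unknown changes through randomly scheduled exploration at many scales is due to \cite{AGO19,CLLW19} and was made black-box in \cite{WL21}. Later bounds count only changes of the best arm or significant shifts \cite{AGL23,SK22}. For Lipschitz bandits on an interval the corresponding rate is $T^{2/3}$ even with one shift \cite{NGV25}. All these bounds contain logarithmic factors. For adversarial bandits, adapting to the number of comparator switches is impossible against an adaptive adversary \cite{MZ21}. Zhang \cite{Zhang26} recently achieved it against an oblivious one, with regret $\cO(\sqrt{(S+1)KT}\log^4T)$. \emph{The outer loop of our second algorithm follows Zhang's design}: a main learner is challenged on dyadic intervals, and its rate doubles when the challengers have earned enough credit. Our additions are a learner that pays for a move in proportion to its size under censored feedback, and an analysis of the outer loop for comparators that move in every round. Path-length regret comes from online convex optimization \cite{Zin03}, where $\sqrt{(1+\cP)T}$ is the optimal rate \cite{ZLZ18}. Auction revenue, however, is neither concave nor continuous.

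\textbf{Online auction: }Cesa-Bianchi, Gentile and Mansour \cite{CGM15} studied stationary reserve prices and proved an $\Omega(\sqrt T)$ lower bound. With our feedback, \cite{CGGG17} obtains $\tilde\cO(\sqrt T)$ regret against a fixed price for adversarial bids. From that paper we take importance weighting by the distribution function of the price, and the extra mass on the lowest price. For first price auctions with full feedback, Han et al.\ \cite{HZFOW20} combine a tree of experts with one-sided Lipschitz continuity, an idea that we also use, and Hu et al.\ \cite{HFYZZ25} bound dynamic regret by the variation of the realized competing bids. That variation is linear in $T$ for noisy bids. Dai, Lin and Slivkins \cite{DLS26} obtain switching regret $\cO(\sqrt{ST\log^3T})$ for pricing with two choices, with a rate tuned to $S$. For the model studied here we know of no improvement on \cite{ZC20}.

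\section{Preliminary and Model}\label{sec:model}
\begin{definition}[Auction with Semi-bandit Feedback \cite{ZC20}]
Joint distributions $\cD_1,\dots,\cD_T$ of the bidders' values, all in $[0,1]$, are fixed in advance. In round $t$ the seller posts $r^{(t)}\in[0,1]$, a value vector is drawn from $\cD_t$ independently of everything else, and the seller observes the values that are at least $r^{(t)}$. She earns $g_t(r^{(t)})$, where
\[g_t(r)=\max\{r,v'_t\}\,\I\{v_t\ge r\}\]
and $v_t\ge v_t'$ are the two highest values ($v_t'=0$ if there is one bidder).
\end{definition}
The function $g_t$ takes values in $[0,1]$ and is upper semicontinuous, so the maxima and minima below are attained. We use two further facts:
\begin{equation}\label{eq:structure}
h_t(r):=g_t(r)-r\ \text{ is nonincreasing},\qquad\text{posting $r$ reveals $g_t$ on $[r,1]$.}
\end{equation}
Write $\mu_t=\E g_t$, $\Delta_t(r)=\max\mu_t-\mu_t(r)$ and $\|f\|_x=\sup_{y\in[x,1]}|f(y)|$.

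\begin{definition}[Non-stationary Regret]
$\Reg:=\E\sum_{t=1}^T\Delta_t(r^{(t)})$.
\end{definition}

The measures of change in \cite{ZC20} are $\cS=1+\sum_{t\ge2}\I\{\cD_t\ne\cD_{t-1}\}$ and $\bar\cV=\sum_{t\ge2}\|\cD_t-\cD_{t-1}\|_{\rm TV}$. We also use the following two.

\begin{definition}[Calm Intervals and Path Length]
An interval $I$ of rounds is \emph{calm} if $\|\mu_s-\mu_t\|_0\le|I|^{-1/2}$ for all $s,t\in I$. Let $\Gamma$ be the least number of calm intervals that partition $[T]$. The \emph{path length} of $u\in[0,1]^T$ is $\cP(u)=\sum_{t\ge2}|u_t-u_{t-1}|$. Let $\cP^*$ be the least path length of a sequence with $\Delta_t(u_t)=0$ for all $t$.
\end{definition}
Clearly $1+\cP^*\le\cS$. Also
\begin{equation}\label{eq:gamma}
\Gamma\le\min\{\cS,\ 1+(2T)^{1/3}\bar\cV^{2/3}\}.
\end{equation}
For the second bound, build $m+1$ maximal calm intervals greedily, as in \cite{CLLW19}. Since $\|\mu_t-\mu_{t-1}\|_0\le\|\cD_t-\cD_{t-1}\|_{\rm TV}$, each interval $I$ among the first $m$, extended by one round, contributes at least $(2|I|)^{-1/2}$ to $\bar\cV$. By convexity, $\bar\cV\ge m^{3/2}/\sqrt{2T}$.

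Throughout, $C$, $c$ and the constants in $\cO(\cdot)$ are absolute. In particular they do not depend on the number of bidders.

\section{Algorithm}\label{sec:algorithm}
\subsection{Removing the Logarithmic Factors}
The algorithm \Streak{} plays a sequence of \emph{runs}, each with an \emph{order} $J$. The first run has order $0$. A completed run of order $J$ is followed by a run of order $J+1$, and an aborted run is followed by a run of order $0$. Runs share no data. Algorithm~\ref{alg:streak} describes one run, with $b=1000$, $\theta=200$ and $\eps_i=2^{-i}$.

A run builds prices $0=x_0\le x_1\le\cdots$ and \emph{records} $f_0,f_1,\dots$, where $f_i$ estimates the revenue on $[x_i,1]$ to accuracy about $\eps_i$. Phase $k$ normally posts $x_k$. For each $i<k$, \emph{level} $i$ occasionally rechecks the record $f_i$. To do so it requests each price $x_j$ with $i\le j<k$ by an independent Bernoulli variable $B_{ij}$ of mean
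\[\pi_{ij}=\min\{1,\ (j-i+1)^2(x_{j+1}-x_j+b\eps_i)\}.\]
Let $[x]_j$ be the point of $[x_j,x_{j+1}]$ nearest to $x$. Level $i$ uses the estimate
\begin{equation}\label{eq:estimator}
\hat g_{t,i}(x)=x+h_t(\max\{x,x_k\})+\sum_{j=i}^{k-1}\frac{B_{ij}}{\pi_{ij}}\bigl(h_t([x]_j)-h_t(x_{j+1})\bigr),\qquad x\in[x_i,1].
\end{equation}
By \eqref{eq:structure} it can be computed after posting the lowest requested price. Its mean given $g_t$ telescopes to $g_t(x)$.

\begin{algorithm}[ht]
\caption{\Streak: one run of order $J$}\label{alg:streak}
\begin{algorithmic}[1]
\State $x_0\gets0$.
\For{phase $k=0,\dots,J$, of $n_k=4^k(J-k+1)^4$ rounds}
\State For each $i<k$: set $N_i\gets\eps_i\sqrt{n_k}$ and $c_i\gets0$, and cut the phase into $N_i^2$ \emph{slots} of $4^i$ rounds.
\For{each round $t$ of the phase}
\State \fbox{Step 1. Start streaks}
\State Each level $i$ whose slot begins now tosses a coin with heads probability $1/N_i$.
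\State If it shows heads and $c_i=0$, set $c_i\gets1$. This starts a \emph{streak}, which lasts until $c_i=0$.
\State \fbox{Step 2. Post a price}
\State Each level $i$ with $c_i>0$ draws fresh requests $B_{ij}$.
\State Post the lowest requested price, or $x_k$ if there is no request.
\State \fbox{Step 3. Score the streaks}
\For{each level $i$ with $c_i>0$ whose slot ends now}
\State Let $\hat g$ be the average of $\hat g_{t,i}$ over the slot. \emph{Flag} the slot if $\|\hat g-f_i\|_{x_i}>b\eps_i/2$.
\State Add $1$ to $c_i$ if the slot is flagged, and subtract $1$ otherwise.
\State $Z_i\gets$ the sum of the squared lengths so far, in slots, of this phase's level-$i$ streaks.
\State \textbf{Abort} if $Z_i>\theta N_i$.
\EndFor
\EndFor
\State \fbox{Step 4. Record and eliminate}
\State $f_k\gets$ the average of $g_t$ over the phase, on $[x_k,1]$.
\State \textbf{Abort} if $k\ge1$ and $\|f_k-f_{k-1}\|_{x_k}>b\eps_k$.
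\State $x_{k+1}\gets\min\{x\in[x_k,1]: f_k(x)\ge\max f_k-2b\eps_k\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

Elimination with stored records and random rechecks is inherited from \cite{AGO19,ZC20}. The logarithms are removed in Steps 2 and 3. In Step 2, a price range is sampled roughly in proportion to its width. The widths sum to at most one, so all levels together cost $\cO(\sqrt{n_k})$. In Step 3, a single test errs with constant probability and is never trusted alone. The counter $c_i$, a sequential test in the spirit of \cite{Page54}, turns a real change into a long streak. The score $Z_i$ reacts both to one long streak and to many moderate ones.

\begin{theorem}[Exact Rate]\label{thm:exact}
For every $T$ and every $\cD_1,\dots,\cD_T$, \Streak{} has $\Reg\le C\sqrt{\Gamma T}$. In particular,
\[\Reg=\cO\bigl(\min\{\sqrt{\cS T},\ \sqrt T+\bar\cV^{1/3}T^{2/3}\}\bigr).\]
\end{theorem}

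\subsection{Following a Moving Reserve Price}
Let $T\ge2$ be known. Set $L=\lceil\log_2T\rceil+1$, $K=2^L$, $\delta=4/K$ and $\Lambda=64L^4$. Call $\phi:[0,1]\to\mathbb R$ \emph{admissible} if $\phi(x)-x$ is nonincreasing and $\sup\phi-\inf\phi\le1$.

The subroutine $\Tree(\eta)$, for $\eta\ge T^{-1/2}$, proposes a point and then sees an admissible function from that point upward. Put $\gamma=24L^3\eta$. If $\gamma>1/2$, it always proposes $1$. Otherwise it draws, once, a uniform shift $\xi\in[0,K/2)$, and uses a complete binary tree with leaves $0,\dots,K-1$. Leaf $j$ stands for the point $z_j$ of $[0,1]$ nearest to $(j-\xi)\delta$, so $z_0=0$ and $z_{K-1}=1$. A node $\nu$ of height $s\ge1$ has width $w_\nu=2^s\delta$, rate $\kappa_\nu=\eta/w_\nu$, and a probability $q_\nu$ of walking to its left child, initially $1$. Let $p$ be the law of the leaf reached from the root, and let
\[F_j=\gamma+(1-\gamma)\sum_{i\le j}p_i .\]
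Write $F_\nu$ for the value of $F$ at the last leaf below $\nu$. It depends only on the strict ancestors of $\nu$.

\begin{algorithm}[ht]
\caption{$\Tree(\eta)$: one invocation, with admissible function $\phi$}\label{alg:tree}
\begin{algorithmic}[1]
\State From the root down, set $\beta_\nu\gets\min\{1,6\kappa_\nu/F_\nu\}$ and $q_\nu\gets\max\{q_\nu,\beta_\nu\}$.\label{line:floor}
\State Draw a leaf $A$ with $\Pr\{A\le j\}=F_j$ and propose $z_A$.
\State With $a_i=\phi(z_i)-\phi(z_{i+1})+\delta$, set $\hat a_i\gets a_i\I\{A\le i\}/F_i$ for $i\le K-2$.
\State $\hat\phi(j)\gets\sum_{i=j}^{K-2}(\hat a_i-\delta)$ and $\psi(j)\gets\hat\phi(j)+\gamma/F_j$.
\State $D_\nu\gets$ the mean of $\psi$ for a walk from the left child of $\nu$, minus that for the right child.
\State $q_\nu\gets\min\{1,q_\nu\exp(\kappa_\nu D_\nu)\}$ for all $\nu$.\label{line:update}
\end{algorithmic}
\end{algorithm}

Narrow nodes learn quickly, which makes small moves of the comparator cheap. The floor $\beta_\nu$ keeps their updates stable where observations are rare.

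The algorithm \Track{} (Algorithm~\ref{alg:track}) chooses $\eta$ online. A main learner proposes a price $R_t$, and \emph{testers} try to beat it. A tester's point $x\le1/2$ means the price $2x$, and a point $x>1/2$ means deferring to the main learner. With a fair coin $\sigma_t\in\{0,1\}$, testers are rewarded by
\begin{equation}\label{eq:virtual}
\phi_t(x)=\begin{cases}\frac12\bigl(\sigma_tg_t(2x)-(1-\sigma_t)g_t(R_t)\bigr),&x\le1/2,\\ x-1,&x>1/2.\end{cases}
\end{equation}
This function is admissible, takes values in $[-\frac12,\frac12]$, and vanishes at $1$. For either value of $\sigma_t$, the price posted by \Track{} reveals all the feedback that the main learner and the invoked tester need.

\begin{algorithm}[ht]
\caption{\Track, with $\eta_j=2^j/\sqrt T$}\label{alg:track}
\begin{algorithmic}[1]
\For{epoch $e=0,1,\dots$}
\State Start a main learner $\Tree(\eta_e)$ and, for each $0\le j,h<L$, a tester $(j,h)$ running $\Tree(\eta_j)$.
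\State $Z\gets0$. For each $h$, cut the remaining rounds into consecutive \emph{blocks} of length $2^h$.
\State Tester $(j,h)$ is \emph{awake} on each block of length $2^h$ independently with probability $\min\{1,\eta_e/\eta_j\}$.
\While{$Z<8L\Lambda\eta_eT$, in the next round $t\le T$}
\State The main learner proposes $R_t$.
\State Pick a tester uniformly. If it is awake, invoke it to propose $Y_t$. Otherwise $Y_t\gets1$.
\State Toss $\sigma_t$. Post $2Y_t$ if $\sigma_t=1$ and $Y_t\le1/2$, and post $R_t$ otherwise.
\State Update the main learner with $(1-\sigma_t)g_t$ and the invoked tester, if any, with $\phi_t$.
\State $Z\gets Z+\phi_t(Y_t)$.
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Path-length Regret]\label{thm:path}
For every sequence of value vectors fixed in advance and every $u\in[0,1]^T$, \Track{} satisfies
\[\E\sum_{t=1}^T\bigl(g_t(u_t)-g_t(r^{(t)})\bigr)\le C\sqrt{(1+\cP(u))T}\,\log^9T.\]
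Consequently, for every $\cD_1,\dots,\cD_T$, it has $\Reg=\tilde\cO\bigl(\sqrt{\min\{1+\cP^*,\Gamma\}\,T}\bigr)$.
\end{theorem}

For example, let a single bidder have value $(1+t/T)/2$ in odd rounds and $0$ in even rounds. Then $\cS$ and $\bar\cV$ are of order $T$, so the bound of \cite{ZC20} is linear. A price that is held over $m$ consecutive odd rounds loses at least $m(m-1)/(2T)$, so a comparator with $s$ constant pieces loses $T/(8s)-\cO(1)$. Even a guarantee of $\sqrt{sT}$ against all such comparators would thus yield only $T^{2/3}$. Since $\cP^*\le1/2$, Theorem~\ref{thm:path} gives $\tilde\cO(\sqrt T)$.

\section{Proof Sketch for the Regret Analysis}\label{sec:sketch}
\subsection{Proof Sketch of Theorem~\ref{thm:exact}}
Fix a partition of $[T]$ into $\Gamma$ calm intervals. Statements about a run or a phase are conditional on the history at its start.

\begin{definition}[Agreement with the Records]
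For $i\le k$, a round $t$ of phase $k$ \emph{agrees below $i$} if $\|\mu_t-f_l\|_{x_l}\le b\eps_l$ for all $l<i$.
\end{definition}

The coarsest violated record controls the regret, and the level that rechecks this record is still accurate.

\begin{lemma}\label{lem:gap}
If round $t$ of phase $k$ agrees below $i$, then $\Delta_t(x_j)\le12b\,\eps_{\min\{i,j\}}$ for all $j\le k$.
\end{lemma}

\begin{lemma}\label{lem:slot}
Suppose all rounds of a level-$i$ slot agree below $i$. Let $\hat g$ and $\bar\mu$ be the averages of $\hat g_{t,i}$ and $\mu_t$ over the slot. Then $\Pr\{\|\hat g-\bar\mu\|_{x_i}>b\eps_i/4\}\le1/4$.
\end{lemma}

Monotonicity replaces the union bound over prices in Lemma~\ref{lem:slot}. The next two lemmas avoid the union bound over time.

\begin{lemma}\label{lem:false}
With probability at least $3/4$, a run does not abort inside the calm interval in which it starts.
\end{lemma}

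\begin{lemma}\label{lem:phase}
The expected regret of phase $k$ is $\cO(n_k\eps_k+\sqrt{n_ks})$, where $s\ge1$ is the expected number of intervals of the partition that the phase meets before it ends.
\end{lemma}

For Lemma~\ref{lem:phase}, a violation of record $i$ that lasts $M$ slots is found with probability about $M/N_i$, and then adds about $M^2$ to a score capped at $\theta N_i$. So the sum of $M^3$ over the violations is $\cO(N_i^2)$ in expectation. By H\"older's inequality, the losses of the levels then form a geometric series. Finally, Lemma~\ref{lem:false} allows many false restarts, but $2^J$ grows in expectation inside a calm interval, and this bounds their total cost.

\subsection{Proof Sketch of Theorem~\ref{thm:path}}
\begin{lemma}\label{lem:tree}
There is a pseudometric $d\le1$ on $[0,1]$, determined by the shift $\xi$, with $\E\,d(x,x')\le|x-x'|$ and the following property. Let $\Tree(\eta)$ be invoked in a random set of rounds $\cT\subseteq[T]$, with proposals $Y_t$. Suppose that the event $\{t\in\cT\}$, the admissible function $\phi_t$ and a point $u_t$ are determined before the learner's fresh draw in round $t$. Let $d(u)$ be the sum of $d(u_t,u_{t'})$ over consecutive elements $t<t'$ of $\cT$. Then
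\begin{align}
\E\sum_{t\in\cT}\bigl(\phi_t(u_t)-\phi_t(Y_t)\bigr)&\le\Lambda\,\E\bigl[\eta|\cT|+(1+d(u))/\eta\bigr],\label{eq:tree-a}\\
\E\Bigl[\Bigl(\sum_{t\in\cT}\bigl(\phi_t(1)-\phi_t(Y_t)\bigr)\Bigr)^+\Bigr]&\le\Lambda\,\E\bigl[\eta|\cT|+1/\eta\bigr].\label{eq:tree-b}
\end{align}
\end{lemma}

This is the central step. The revenue can drop by a constant inside a very narrow node, so the usual variance bound is useless at the rate $\eta/w_\nu$. But drops push $q_\nu$ only upward, and $\ln q_\nu$ falls by at most $\eta$ per round. We charge upward movement to downward movement by summation by parts. The importance weights allow this because $F$ also decreases slowly. What remains is a multiple of $\eta/F$, which the bonus $\gamma/F$ cancels.

Now fix the values and $u$. Put $Q=1+\cP(u)\le T$, and let $e^*<L$ be the least $e\ge0$ with $\eta_e\ge\sqrt{Q/T}$.

\begin{lemma}\label{lem:epoch}
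Condition on the history at the start of epoch $e$. Let $Z$ be its final credit, and let $H=\E\sum_t(g_t(u_t)-g_t(R_t))$, summed over its rounds. Then:
\begin{enumerate}
\item[(a)] the expected regret of the epoch against $u$ is at most $H-2\E Z$;
\item[(b)] $H\le2\Lambda(\eta_eT+Q/\eta_e)$ and $\E[(-Z)^+]\le3L\Lambda\eta_eT$;
\item[(c)] if $e\le e^*$, then $H\le CL^4\Lambda\sqrt{QT}$.
\end{enumerate}
\end{lemma}

Part (c) says that an epoch whose rate is too small ends before it loses much. As in \cite{Zhang26}, an epoch whose rate is too large is paid for by the credit of the preceding one.

\section{Lower Bounds for the Non-stationary Auction}\label{sec:lower}
The next theorem shows that Theorem~\ref{thm:exact} is tight up to a constant and Theorem~\ref{thm:path} up to logarithmic factors. It is the two-point argument of \cite{CGM15,ZC20}, which we include in order to impose the three constraints together.

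\begin{theorem}\label{thm:lower}
Let $1\le S\le T$ and $V,P\ge0$. For every algorithm there is an instance with $\cS\le S$, $\bar\cV\le V$ and $\cP^*\le P$ on which
$\Reg\ge c\min\{\sqrt{ST},\ \sqrt T+V^{1/3}T^{2/3},\ \sqrt{(1+P)T}\}$.
\end{theorem}

\section{Conclusion and Further Work}
The minimax non-stationary regret of the second price auction with semi-bandit feedback is of order $\min\{\sqrt{\cS T},\sqrt T+\bar\cV^{1/3}T^{2/3}\}$, and not knowing the parameters costs only a constant factor. Up to logarithmic factors, $\cS$ can be replaced by one plus the distance travelled by the comparator, even for adversarial bids. We leave open the correct logarithmic factor in the path-length bound, and whether one algorithm can satisfy both of our upper bounds.

\appendix
\section{Proof of Theorem~\ref{thm:exact}}
The \emph{window} of a phase is the set of rounds in $[T]$ that it would occupy without an abort. For the analysis, let every level draw requests in every round of the window, with the requests ignored when $c_i=0$. Let the counters and scores continue after an abort. Then every complete slot has a flag. The flags of one level are independent of each other and of that level's coins, because the values do not depend on the posted prices.

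We begin with a standard bound of Dvoretzky--Kiefer--Wolfowitz type.

\begin{lemma}\label{lem:monotone}
Let $\chi_1,\dots,\chi_m$ be independent random nonincreasing left-continuous functions on $[x,1]$ with $|\chi_t(1)|\le1$. Suppose $W_t=\chi_t(x)-\chi_t(1)$ has $\E W_t^2\le\omega^2$. Then
$\E\|\frac1m\sum_t(\chi_t-\E\chi_t)\|_x\le(1+4\omega)/\sqrt m$.
\end{lemma}
\begin{proof}
The values at $1$ contribute at most $1/\sqrt m$. Write $\chi_t(y)-\chi_t(1)=W_tG_t(y)$, with $G_t$ nonincreasing and $[0,1]$-valued. Take independent random signs $s_t$ and independent uniform $U_t\in[0,1]$. By symmetrization and Jensen's inequality, the remaining part is at most
\[\frac2m\,\E\sup_y\Bigl|\sum_ts_tW_t\,\I\{U_t\le G_t(y)\}\Bigr|.\]
Given everything except the signs, the sets $\{t:U_t\le G_t(y)\}$ are nested. So the supremum is at most the largest absolute partial sum in one fixed order. By Doob's $L^2$ inequality its mean is at most $2(\sum_tW_t^2)^{1/2}$, which has expectation at most $2\omega\sqrt m$.
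\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $r^*$ maximize $\mu_t$ and put $f_l^*=\max f_l$. If $l<i$ and $r^*\ge x_l$, then $f_l(r^*)\ge\mu_t(r^*)-b\eps_l\ge f_l^*-2b\eps_l$, so $r^*\ge x_{l+1}$. By induction $r^*\ge x_i$.

The claim is trivial if $\min\{i,j\}=0$. Otherwise let $l=\min\{i,j\}-1$. The records have passed Step 4, so $\|f_m-f_{m-1}\|_{x_m}\le b\eps_m$ for $1\le m<k$. The maximizers of $f_{m-1}$ lie in $[x_m,1]$, so also $f_m^*\ge f_{m-1}^*-b\eps_m$. Summing both bounds over $l<m<j$ gives
\[f_l(x_j)\ge f_{j-1}(x_j)-b\eps_l\ge f_{j-1}^*-3b\eps_l\ge f_l^*-4b\eps_l\ge f_l(r^*)-4b\eps_l .\]
Since $\|\mu_t-f_l\|_{x_l}\le b\eps_l$, we get $\Delta_t(x_j)\le6b\eps_l=12b\eps_{l+1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slot}]
The function $\chi_t(x)=\hat g_{t,i}(x)-x$ is nonincreasing, and $\chi_t(1)=h_t(1)\in[-1,0]$. Let $\alpha_j=h_t(x_j)-h_t(x_{j+1})\ge0$ for $i\le j<k$. Then $\sum_j\alpha_j\le2$, and by Lemma~\ref{lem:gap},
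\[\E\alpha_j\le x_{j+1}-x_j+\Delta_t(x_{j+1})\le12(x_{j+1}-x_j+b\eps_i).\]
Therefore $\sum_j\E\alpha_j/\pi_{ij}\le2+12\sum_{m\ge1}m^{-2}\le22$. Given $g_t$, the drop $\chi_t(x_i)-\chi_t(1)$ has mean at most $2$ and variance at most $\sum_j\alpha_j^2/\pi_{ij}\le2\sum_j\alpha_j/\pi_{ij}$. Its second moment is thus at most $48$. Lemma~\ref{lem:monotone} with $\omega=7$ and $m=4^i$ gives $\E\|\hat g-\bar\mu\|_{x_i}\le29\eps_i$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:false}]
Let the run have order $J$ and start in the calm interval $I$. Call a phase $k$ that fits entirely in $I$ \emph{accurate} if the average of $g_t-\mu_t$ over its window has norm $\|\cdot\|_0$ at most $b\eps_k/8$. By Lemma~\ref{lem:monotone} for $h_t$, with $\omega=2$, this fails with probability at most $72/(b(J-k+1)^2)$. These probabilities sum to less than $1/8$.

For an accurate phase we have $|I|\ge4^k$, so calmness gives $\|f_k-\mu_t\|_{x_k}\le(b/8+1)\eps_k\le b\eps_k/4$ for all $t\in I$. In particular, two consecutive accurate phases pass the check in Step 4.

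Now condition on the start of phase $k$, with all earlier phases accurate. By Lemma~\ref{lem:slot}, each level-$i$ slot inside $I$ is flagged with probability at most $1/4$. Let $\ell$ be the time that a walk with up-probability $1/4$ needs to go from $1$ to $0$. It has exponential tails. It equals $1$ with probability $3/4$, and otherwise it is $1$ plus the sum of two independent copies. This recursion gives the first four moments $2$, $10$, $110$ and $1954$.

Give each level-$i$ slot its own sequence of independent uniform variables, and use it to generate the flags of the streak that starts there, if there is one. This preserves the law of the level-$i$ score. It shows that, inside $I$, the score is stochastically dominated by $\sum_{m\le N_i^2}\zeta_m\ell_m^2$. Here the $\zeta_m$ are Bernoulli with mean $1/N_i$, the $\ell_m$ are copies of $\ell$, and all are independent. This sum has mean $10N_i$ and variance at most $1954N_i$. By Chebyshev's inequality it exceeds $200N_i$ with probability at most $1/(16N_i)$. Since $N_i=2^{k-i}(J-k+1)^2$, the total over $i<k\le J$ is less than $1/8$.
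\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
Write $n=n_k$. The partition cuts the window into \emph{pieces}, and each piece is calm. The \emph{level} of a piece is the largest $i\le k$ such that all its rounds agree below $i$. By Lemma~\ref{lem:gap}, posting $x_j$ in a piece of level $i$ costs at most $12b(\eps_j+\eps_i)$. Part 1 bounds the sum of the terms $\eps_j$, and Parts 2--4 bound the sum of the terms $\eps_i$.

\textbf{Part 1: requests.} Given the counters in a round, the posted index $j$ has
\[\E\eps_j\le\eps_k+\sum_{i:c_i>0}\ \sum_{j'=i}^{k-1}\pi_{ij'}\eps_{j'}.\]
The score $Z_i$ is at least the number of slots completed within streaks. So before the phase ends, $c_i>0$ holds in at most $\theta N_i+1$ slots, which is at most $2\theta\sqrt n\,2^i$ rounds. The terms $\eps_j$ therefore have expected sum at most
\[n\eps_k+2\theta\sqrt n\sum_{i\le j<k}2^{i-j}(j-i+1)^2(x_{j+1}-x_j+b\eps_i)\le n\eps_k+24\theta(1+2b)\sqrt n,\]
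where we used $\sum_{m\ge0}2^{-m}(m+1)^2=12$.

\textbf{Part 2: a violation raises the score.} Pieces of level $k$ contribute at most $n\eps_k$. Let $I$ be a subinterval of a piece of level $i<k$, and put $M_I=|I|/4^i$. Let $A_I$ be the event that the phase reaches the first round of $I$. The contribution of $I$ is at most $\I\{A_I\}$ times
\[|I|\eps_i=2^iM_I=\sqrt n\,M_I/N_i.\]
Let $E_I$ be the event that $Z_i$ grows by at least $M_I^2/16$ during $I$. We claim that
\begin{equation}\label{eq:hit}
\Pr\{A_I\cap E_I\}\ge c\,\Pr\{A_I\}\,M_I/N_i\qquad\text{if }8\le M_I\le10\sqrt{\theta N_i}.
\end{equation}
Some round $t$ of the piece has $\|\mu_t-f_i\|_{x_i}>b\eps_i$. The piece is calm and has at least $4^i$ rounds, so every level-$i$ slot in $I$ has $\|\bar\mu-f_i\|_{x_i}>(b-1)\eps_i$. By Lemma~\ref{lem:slot} it is flagged with probability at least $3/4$.

The interval $I$ contains $m\ge M_I-2$ complete slots, whose coins and flags are independent of all rounds before $I$. One of the first $\lfloor m/2\rfloor\ge M_I/4$ coins shows heads with probability at least $1-e^{-M_I/(4N_i)}$. At the first such slot the counter is positive. With probability at least $2/3$ it stays positive through all remaining slots of $I$, by comparison with a walk of up-probability $3/4$. One streak then gains at least $M_I/4$ slots, and $E_I$ occurs. As $M_I/N_i\le10\sqrt\theta$, this proves \eqref{eq:hit}.

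\textbf{Part 3: long pieces.} Call a piece $I$ of level $i<k$ \emph{long} if $M_I>4\sqrt{\theta N_i}$. Cut each long piece into intervals $I$ with $4\sqrt{\theta N_i}<M_I\le10\sqrt{\theta N_i}$. For these intervals, $A_I\cap E_I$ implies that the phase ends inside $I$. So the events $A_I\cap E_I$ are disjoint, across all levels. By \eqref{eq:hit}, long pieces contribute at most $\sqrt n/c$ in expectation.

\textbf{Part 4: the other pieces.} Fix $i<k$, and let $I$ range over the pieces of level $i$ that are not long. We always have
\[\sum_I\I\{A_I\cap E_I\}\,M_I^2/16\le2\theta N_i .\]
Indeed, $Z_i\le\theta N_i$ when the last reached piece among them begins, and that piece's own term is at most $\theta N_i$. By \eqref{eq:hit}, the pieces with $M_I\ge8$ satisfy $\sum\Pr\{A_I\}M_I^3\le32\theta N_i^2/c$. The pieces with $M_I<8$ satisfy $\sum M_I^3\le64\sum M_I\le64N_i^2$. Since $\sum_I\Pr\{A_I\}\le s$, H\"older's inequality bounds the expected contribution by
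\[2^i\sum_I\Pr\{A_I\}M_I\le C\,2^is^{2/3}N_i^{2/3}=C\,s^{2/3}n^{1/3}2^{i/3}.\]
The contribution is also at most $n2^{-i}$. Use the first bound when $2^i\le\sqrt{n/s}$ and the second otherwise. Both geometric series sum to $\cO(\sqrt{ns})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
A run of order $J$ has $\sum_k(n_k\eps_k+\sqrt{n_k})=\cO(2^J)$ and $\sum_kn_k=\cO(4^J)$. For $\lambda>0$ we have $\sqrt{n_ks}\le\sqrt{n_k}+n_k/\lambda+\lambda(s-1)$. All phases together cross at most $\Gamma-1$ boundaries of the partition. So Lemma~\ref{lem:phase} gives
\begin{equation}\label{eq:total}
\Reg\le C\,\E\Bigl[\sum_{\rm runs}2^J+\frac1\lambda\sum_{\rm runs}4^J+\lambda\Gamma\Bigr].
\end{equation}
A run of order $J\ge1$ directly follows a completed run of at least $4^{J-1}$ rounds. Hence $\sum_{\rm runs}4^J\le5T$.

Call a run \emph{crossing} if it contains the last round of the calm interval in which it starts. There are at most $\Gamma$ crossing runs, and the final run is one of them. For a run of order $J$, let $J'=J+1$ if it is completed and $J'=0$ otherwise. Put
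\[X=2^{J'}-2^J+2^{J+1}\I\{\text{the run is crossing}\}.\]
Then $X\ge-2^J$ always, and $X\ge2^J$ if the run is completed or crossing. By Lemma~\ref{lem:false} the latter has conditional probability at least $3/4$, so $X$ has conditional mean at least $2^J/2$. The differences $2^{J'}-2^J$ telescope, and $2^{J'}\le2\cdot2^J$ for the final run. By the Cauchy--Schwarz inequality,
\[\E\sum_{\rm runs}2^J\le2\,\E\sum_{\rm runs}X\le8\,\E\sum_{\rm crossing}2^J\le8\sqrt{5\Gamma T}.\]
Take $\lambda=\sqrt{T/\Gamma}$ in \eqref{eq:total}. The second statement follows from \eqref{eq:gamma}.
\end{proof}

\section{Proof of Theorem~\ref{thm:path}}
\subsection{The Tree Learner}
\begin{proof}[Proof of Lemma~\ref{lem:tree}]
If $\gamma>1/2$, then $\Lambda\eta\ge1$ and both claims hold with $d=0$. Assume $\gamma\le1/2$, and index the invocations by $t$. Parts 1--3 hold on every sample path.

\textbf{Part 1: basic inequalities.} Fix a node $\nu$ and drop it from the notation where possible. Let $q_t$ and $\tilde q_t$ be its probability after lines~\ref{line:floor} and~\ref{line:update} of Algorithm~\ref{alg:tree}. Admissibility gives $a_i\ge0$ and $\sum_ia_i\le1+K\delta=5$. We claim that
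\begin{equation}\label{eq:D}
D_t\ge-w,\qquad q_tD_t\le6/F_{t,\nu}.
\end{equation}
The first holds because $\psi(j)-j\delta$ is nonincreasing in $j$. For the second, take a leaf $i$ below $\nu$, and let $G_i$ be the probability that a walk from the left child ends at a leaf $\le i$. A walk from $\nu$ does so with probability at least $q_tG_i$, so $F_{t,i}\ge q_tG_iF_{t,\nu}$. The bonus lies in $[0,1]$, so $D_t\le1+\sum_iG_i\hat a_i$. Hence $q_tD_t\le1+5/F_{t,\nu}$.

By \eqref{eq:D}, $q_{t+1}\ge\tilde q_t\ge e^{-\eta}q_t$ at every node. The distribution function of a walk from a node has the form $qG$ or $q+(1-q)G$, where $G$ is that of a child. Both expressions are nondecreasing in $q$ and in $G$. Multiplying either argument by $\alpha\le1$ multiplies them by at least $\alpha$. Induction on the height gives $F_{t+1,j}\ge e^{-L\eta}F_{t,j}$, and so $\beta_t\ge e^{-L\eta}\beta_{t+1}$. It follows that
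\begin{equation}\label{eq:slow}
\beta_{t+1}-\beta_t\le L\eta\beta_{t+1},\qquad q_{t+1}-\tilde q_t=(\beta_{t+1}-\tilde q_t)^+\le2L\eta\beta_{t+1}.
\end{equation}
Finally, $w\le4$ gives $q_t\ge\beta_t\ge\eta\ge e^{-L}$.

\textbf{Part 2: regret at one node.} We show that for every interval $I=[t_1,t_2]$ and every $y\in\{0,1\}$,
\begin{equation}\label{eq:node}
\sum_{t\in I}D_t(y-q_t)\le\frac{4Lw}{\eta}+24L^2\eta\sum_{t\in I}\frac1{F_{t,\nu}}.
\end{equation}
Let $\Phi(q)=q-y\ln q\ge0$. Then
\[\kappa D_t(y-\tilde q_t)\le(y-\tilde q_t)\ln(\tilde q_t/q_t)\le\Phi(q_t)-\Phi(\tilde q_t).\]
The first step is an equality unless the update is clipped at $1$, in which case $y-\tilde q_t\le0$ and $\kappa D_t\ge\ln(\tilde q_t/q_t)$. The second step is convexity of $\Phi$ as a function of $\ln q$. Also $\Phi(q_{t+1})-\Phi(\tilde q_t)\le q_{t+1}-\tilde q_t$. With \eqref{eq:slow} we get
\begin{equation}\label{eq:leader}
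\kappa\sum_{t\in I}D_t(y-\tilde q_t)\le1+L+2L\eta\sum_{t\in I}\beta_t.
\end{equation}
Next we claim
\begin{equation}\label{eq:stability}
\kappa D_t(\tilde q_t-q_t)\le2\beta_t\bigl(\ln(\tilde q_t/q_t)+\eta\bigr)+\eta^2 .
\end{equation}
The first term on the right is always nonnegative. If $D_t<0$, the left side is at most $\eta^2$ by \eqref{eq:D}. If $D_t\ge0$ and $\beta_t=1$, it is zero. If $D_t\ge0$ and $\beta_t<1$, then \eqref{eq:D} gives $\kappa q_tD_t\le\beta_t\le q_t$. So $0\le\ln(\tilde q_t/q_t)\le1$, hence $\tilde q_t-q_t\le2q_t\ln(\tilde q_t/q_t)$, and \eqref{eq:stability} follows.

Now use $\tilde q_t\le q_{t+1}$ for $t<t_2$ and $\tilde q_{t_2}\le1$, and sum by parts. By \eqref{eq:slow},
\[\sum_{t\in I}\beta_t\ln\frac{\tilde q_t}{q_t}\le\beta_{t_1}\ln\frac1{q_{t_1}}+\sum_{t=t_1+1}^{t_2}(\beta_t-\beta_{t-1})\ln\frac1{q_t}\le L+L^2\eta\sum_{t\in I}\beta_t .\]
Combine this with \eqref{eq:leader}, \eqref{eq:stability}, $\eta\le\beta_t$ and $L\ge2$:
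\[\kappa\sum_{t\in I}D_t(y-q_t)\le1+3L+(2L^2+2L+3)\eta\sum_{t\in I}\beta_t\le4L+4L^2\eta\sum_{t\in I}\beta_t.\]
Dividing by $\kappa=\eta/w$ and using $\beta_t\le6\kappa/F_{t,\nu}$ proves \eqref{eq:node}.

\textbf{Part 3: summing over nodes.} We decompose the regret along the tree, as in counterfactual regret minimization \cite{ZJBP07}. For a leaf $j$,
\[\psi_t(j)-\langle p_t,\psi_t\rangle=\sum_{\nu\text{ above }j}D_{t,\nu}(y_\nu-q_{t,\nu}),\]
where $y_\nu=1$ if $j$ is below the left child of $\nu$ and $y_\nu=0$ otherwise. Take any sequence of leaves $j_t$, and let $m_s$ count the changes of its ancestor of height $s-1$. For each $s\in\{1,\dots,L\}$, apply \eqref{eq:node} at height $s$ on the $m_s+1$ intervals between these changes.

We have $F_{t,\nu}\ge F_{t,j_t}$ for $\nu$ above $j_t$. So the last terms of \eqref{eq:node} add up to at most $\sum_t\gamma/F_{t,j_t}$, which is exactly the comparator's bonus. The learner's bonus in one round is
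\[\gamma\sum_j\frac{p_{t,j}}{F_{t,j}}\le\frac{\gamma}{1-\gamma}\ln\frac1\gamma\le2L\gamma.\]
Since $\sum_s2^s\delta\le8$, we obtain
\begin{equation}\label{eq:pathwise}
\sum_t\bigl(\hat\phi_t(j_t)-\langle p_t,\hat\phi_t\rangle\bigr)\le\frac{4L}\eta\Bigl(8+\sum_{s=1}^L2^s\delta\,m_s\Bigr)+2L\gamma|\cT|.
\end{equation}

\textbf{Part 4: expectations.} Let $j(x)=\lfloor\xi+x/\delta\rfloor$. Then $x-\delta\le z_{j(x)}\le x$, so $\phi_t(x)\le\phi_t(z_{j(x)})+\delta$. Define
\[d(x,x')=\frac1{4L}\sum_{s=1}^L2^s\delta\;\I\{j(x)\text{ and }j(x')\text{ have different ancestors of height }s-1\}.\]
This is a pseudometric bounded by $1$. As usual for random tree embeddings \cite{Bar96}, the $s$-th indicator has mean at most $|x-x'|/(2^{s-1}\delta)$, because $\xi$ is uniform modulo $2^{s-1}$. So $\E\,d(x,x')\le|x-x'|$.

Conditionally on everything before the draw, $\hat\phi_t(j)$ has mean $\phi_t(z_j)-\phi_t(1)$, and $\phi_t(Y_t)$ has mean at least $\sum_jp_{t,j}\phi_t(z_j)-\gamma$. Taking $j_t=j(u_t)$ in \eqref{eq:pathwise} bounds the left side of \eqref{eq:tree-a} by
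\[\frac{32L+16L^2\,\E\,d(u)}\eta+(2L\gamma+\gamma+\delta)\,\E|\cT|.\]
Since $\delta\le2\eta$, we have $2L\gamma+\gamma+\delta\le61L^4\eta$, and \eqref{eq:tree-a} follows.

For \eqref{eq:tree-b}, let $X_t=\phi_t(1)-\phi_t(Y_t)+\langle p_t,\hat\phi_t\rangle$. Its conditional mean is at most $\gamma$. Since $\sum_{j\le i}p_{t,j}\le F_{t,i}$, we have $\langle p_t,\hat\phi_t\rangle\in[-4,5]$ and $|X_t|\le6$. Take $j_t=K-1$ in \eqref{eq:pathwise}, where $\hat\phi_t(K-1)=0$. This gives
\[\sum_t\bigl(\phi_t(1)-\phi_t(Y_t)\bigr)\le32L/\eta+(2L+1)\gamma|\cT|+M,\]
where $M$ is the sum of the conditionally centered $X_t$. Finally, $\E|M|\le6\sqrt{\E|\cT|}\le3(\eta\E|\cT|+1/\eta)$.
\end{proof}

\subsection{Adapting the Rate}
\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
Write $\eta=\eta_e$, and let $\tau$ be the last round of the epoch. Sums over $t$ start at its first round. The coin $\sigma_t$ is independent of $(\I\{t\le\tau\},R_t,Y_t)$.

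(a) Average over $\sigma_t$. If $Y_t\le1/2$, the revenue has mean $g_t(R_t)+\frac12(g_t(2Y_t)-g_t(R_t))$, which is also the mean of $g_t(R_t)+2\phi_t(Y_t)$. If $Y_t>1/2$, the revenue is $g_t(R_t)$ and $\phi_t(Y_t)\le0$. Summing over $t\le\tau$ proves (a).

(b) The main learner's expected regret on the functions $(1-\sigma_t)g_t$ equals $H/2$. Its $d(u)$ is at most the corresponding sum over the whole horizon, which has mean at most $\cP(u)$. So \eqref{eq:tree-a} gives the first bound. Tester $(j,h)$ is invoked in a set $\cT_{j,h}$ of expected size at most $T\eta/(L^2\eta_j)$. Since $\sqrt T\le\eta T$,
\begin{equation}\label{eq:overhead}
\sum_{j,h}\Lambda\bigl(\eta_j\E|\cT_{j,h}|+1/\eta_j\bigr)\le\Lambda(\eta T+2L\sqrt T)\le3L\Lambda\eta T.
\end{equation}
The credit $Z$ is the total reward of the testers, and $\phi_t(1)=0$. So \eqref{eq:tree-b} gives the second bound.

(c) Put $\rho=\eta_{e^*}\in[\sqrt{Q/T},2\sqrt{Q/T}]$, $\alpha=\eta/\rho\le1$ and $G=6L^3\Lambda/\rho\ge1$. Let $y_t=\phi_t(u_t/2)$. Averaging over $\sigma_t$ gives $H=4\E\sum_{t\le\tau}y_t$.

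The main learner's evolution depends only on the values, the coins $\sigma_t$ and its own draws. Continue it virtually to round $T$, and condition on all these variables. The functions $\phi_t$ are then fixed. The testers' shifts, draws, wake-up coins and selections keep their original law, so Lemma~\ref{lem:tree} and \eqref{eq:overhead} still apply to the testers.

\emph{Marked blocks.} Starting from $0$, let $U_t=\max\{0,U_{t-1}+y_t\}$. Whenever $U_t\ge G$, call the rounds since $U$ was last $0$ a \emph{climb}, and reset $U_t$ to $0$. Climbs are disjoint. The $y_t$ in a climb sum to at least $G$, and their partial sums lie in $[0,2G]$. A climb is a disjoint union of at most $2L$ blocks, so we can \emph{mark} one of these on which the $y_t$ sum to at least $G/(2L)$. Let $m$ be the number of marked blocks that begin by round $\tau$. At most $m$ climbs are complete by then, so
\begin{equation}\label{eq:climbs}
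\sum_{t\le\tau}y_t\le2G(m+1).
\end{equation}
Call a marked block of length $2^h$ \emph{tested} if tester $(e^*,h)$ is awake on it. Let $m'$ count the tested blocks that begin by round $\tau$. Whether a block is reached does not depend on its wake-up coin, so $\E m'=\alpha\E m$.

\emph{Comparators.} Compare tester $(e^*,h)$ with the point $u_t/2$ on marked blocks of length $2^h$, and with the point $1$ elsewhere. Compare all other testers with the point $1$. A given tester is picked with probability $L^{-2}$ in each round. At most one marked block is cut short by $\tau$, and its $y_t$ up to $\tau$ sum to at least $-2G\ge G/(2L)-3G$. So the comparators' total expected reward is at least
\[L^{-2}\bigl(\alpha G\,\E m/(2L)-3G\bigr).\]
Entering and leaving tested blocks adds at most $2m'$ to the comparators' total $d$-length. By the triangle inequality, movement inside a tested block adds at most the sum of $d(u_t/2,u_{t+1}/2)$ over its consecutive rounds. Extend this sum to all tested blocks up to round $T$. The wake-up coins are independent of the shifts, so the extended sum has mean at most $\alpha\cP(u)$.

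Sum \eqref{eq:tree-a} over the testers and use \eqref{eq:overhead}. The stopping rule bounds $Z$ from above, so
\[8L\Lambda\eta T+1\ \ge\ \E Z\ \ge\ \frac{\alpha G}{2L^3}\E m-\frac{3G}{L^2}-\frac{\alpha\Lambda}\rho\bigl(2\E m+\cP(u)\bigr)-3L\Lambda\eta T.\]
Substitute the value of $G$ and use $1/\rho\le\sqrt T\le\eta T$. This gives $\frac{\alpha\Lambda}\rho(\E m-\cP(u))\le30L\Lambda\eta T$, that is,
\[\E m\le\cP(u)+30L\rho^2T\le121LQ.\]
Remove the conditioning. By \eqref{eq:climbs}, $H\le8G(121LQ+1)\le CL^4\Lambda\sqrt{QT}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Let $\omega_e$ be the probability that epoch $e$ starts. It vanishes for $e\ge T$. Epoch $e+1$ starts only if epoch $e$ ends with $2Z\ge8L\Lambda\eta_{e+1}T$. By Lemma~\ref{lem:epoch}, the unconditional expected regret of epoch $e$ is at most
\[\omega_e\bigl(H_e+6L\Lambda\eta_eT\bigr)-8L\Lambda\,\omega_{e+1}\eta_{e+1}T,\]
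where $H_e=CL^4\Lambda\sqrt{QT}$ for $e\le e^*$ and $H_e=4\Lambda\eta_eT$ for $e>e^*$. For $e>e^*$ the first term is at most $8L\Lambda\omega_e\eta_eT$, so it is cancelled by the negative term of epoch $e-1$. There are at most $L$ other epochs, and they have $\eta_eT\le2\sqrt{QT}$. The total is $\cO(L^5\Lambda\sqrt{QT})=\cO(\sqrt{QT}\log^9T)$.

For random values, condition on them and then average. For every deterministic $u$ this gives
\[\Reg\le\sum_t\Delta_t(u_t)+C\sqrt{(1+\cP(u))T}\log^9T.\]
A shortest sequence of optimal prices gives the bound with $\cP^*$. For the bound with $\Gamma$, use on each calm interval $I$ a price that is optimal in its first round. Then $\Delta_t(u_t)\le2|I|^{-1/2}$, so $\sum_t\Delta_t(u_t)\le2\sqrt{\Gamma T}$, and $1+\cP(u)\le\Gamma$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower} (Lower Bound)}
\begin{proof}
Let $m=\lfloor\min\{S,\,1+V^{2/3}T^{1/3},\,1+P\}\rfloor$, $n=\lfloor T/m\rfloor\ge T/(2m)$ and $\eps=1/(8\sqrt n)$. Split $[T]$ into $m$ segments of at least $n$ rounds, and give each an independent uniform sign. In a segment with sign $\pm$, one bidder has value $1$ with probability $\frac12\pm\eps$ and value $\frac12$ otherwise. All other bidders have value $0$. For every choice of signs, $\cS\le m\le S$, $\cP^*\le(m-1)/2\le P$, and
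\[\bar\cV\le2\eps(m-1)\le(m-1)^{3/2}/\sqrt T\le V.\]

Under the sign $+$, every price at most $\frac12$ loses at least $\eps$. Under the sign $-$, every price above $\frac12$ does. The two laws of $n$ values have Kullback--Leibler divergence at most $11n\eps^2=11/64$, so their total variation distance is below $\frac12$ by Pinsker's inequality. Earlier segments carry no information about the current sign. So in each of the first $n$ rounds of a segment, the seller is on the wrong side of $\frac12$ with probability at least $\frac14$, even if she sees all past values. The regret averaged over the signs is at least $mn\eps/4\ge\sqrt{mT}/46$, which proves the theorem.
\end{proof}

\end{document}
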